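# Near-Optimal Lower Bounds for Revealing POMDPs with Few Observations or Short Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many episodes are needed to learn an $\varepsilon$-optimal policy in an $m$-step $\alpha$-revealing POMDP with $S$ states, $O$ observations, $A$ actions and horizon $H$. Multi-step revealing was introduced for models with fewer observations than states, but the known upper and lower bounds for such models are polynomially far apart. We prove the lower bound
$$\widetilde\Omega\big(S^2(S+O)A^mH^3/(\alpha^2\varepsilon^2)\big)$$
for every $O\ge36$, provided $m\gtrsim\lceil\log_O S\rceil$. In particular, the cost is cubic in $S$ even for an observation alphabet of constant size. For bounded $A$, this is the minimax rate up to logarithms. For general $A$ it is within a factor $A$ of the known upper bound, and a new algorithm using $\widetilde{\mathcal O}(\mathrm{poly}(S,O,H)A^m/(\alpha^2\varepsilon^2))$ episodes shows that our exponent of $A$ is the correct one.

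We also treat the shortest windows. With many observations and $\alpha\lesssim A^{(m-1)/2}/S$, we determine the minimax rate up to logarithms for every $m\ge3$, and up to one further factor $H$ for $m=2$.

## 1 Introduction

An agent in a partially observable Markov decision process (POMDP) must act without seeing the state. Learning to do so can take exponentially many episodes (Krishnamurthy et al., 2016). The *revealing condition* (Jin et al., 2020; Liu et al., 2022) restores polynomial learnability by requiring the next $m$ observations to carry information about the current state.

Chen, Bai and Mei (2023a) gave an upper bound of order $S^2(O+SA)A^mH^3/(\alpha^2\varepsilon^2)$ for this class. Chen, Wang, Xiong, Mei and Bai (2023b) gave a lower bound of order $(S^{3/2}+SA)\sqrt O A^{m-1}H/(\alpha^2\varepsilon^2)$ and asked whether the gap can be closed. The upper bound has two terms, which come from the $SO$ emission parameters and the $S^2A$ transition parameters. The second term dominates in *overcomplete* models, where $O<S$. Existing hard instances have nearly deterministic transitions, so they do not show whether its cubic dependence on $S$ is necessary.

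| Regime | Lower bound (this paper) | Upper bound (Chen et al., 2023a) |
|---|---|---|
| $O\le S$, $m\gtrsim\log_OS$ | $S^3A^mH^3$ (Theorem 2) | $S^3A^{m+1}H^3$ |
| $O\ge18S$, $m\ge6$ | $S^2OA^mH^3$ (Theorem 2) | $S^2(O+SA)A^mH^3$ |
| $m\ge3$ (†) | $S^2OA^mH^3$ (Theorem 3) | $S^2OA^mH^3$ |
| $m=2$ (†) | $S^2OA^2H^2$ (Theorem 3) | $S^2OA^2H^3$ |

*Table 1. PAC sample complexity, omitting logarithms and the common factor $1/(\alpha^2\varepsilon^2)$. Rows marked (†) assume $O\ge\widetilde\Omega(S^2AH)$ and $\alpha\le A^{(m-1)/2}/S$.*

We prove the following.

- **Few observations (Section 3.1).** Overcomplete revealing POMDPs require $\widetilde\Omega(S^3A^mH^3/(\alpha^2\varepsilon^2))$ episodes. The dependence on $S,O,H,\alpha,\varepsilon$ is jointly optimal.
- **Short windows (Section 3.2).** With many observations, the product $S^2OA^m/(\alpha^2\varepsilon^2)$ is already necessary at $m=2$ and $m=3$.
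- **Regret (Section 4).** The first result has a $T^{2/3}$ regret counterpart, which is also optimal up to logarithms for bounded $A$.
- **The exponent of $A$ (Section 6.1).** The factor $A^{m+1}$ in the upper bound can be reduced to $A^m$, at a polynomial cost in $S,O,H$.

### 1.1 Related work

**Revealing POMDPs.** Sample-efficient algorithms include those of Jin et al. (2020), Liu et al. (2022), Uehara et al. (2022), Chen et al. (2023a) and Huang et al. (2023). The closest work is Chen et al. (2023b). From it we take the plan of placing a combination lock (Krishnamurthy et al., 2016) behind a choice of entrances (Domingues et al., 2021), with a costly action that inspects the lock. We also follow its use of Ingster's method with truncation. What we add is the encoding of the inspection result, a way of chaining many locks, and a hashing argument for short windows.

**Other lower bounds.** Lee et al. (2023) study POMDPs whose states are shown in hindsight. Arora (2026) proves lower bounds on policy regret in partially observable games in terms of an eluder dimension. Neither addresses the rates above.

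**Techniques.** Our second-moment calculations are of the kind used for spiked matrices and tensors (Perry et al., 2016, 2018). The upper bound combines optimistic elimination (Jiang et al., 2017; Du et al., 2021), link functions (Uehara et al., 2022), precision sampling (Andoni et al., 2011), barycentric spanners (Awerbuch and Kleinberg, 2008) and minimum-distance estimation (Yatracos, 1985).

## 2 Preliminaries

**POMDPs.** An episode starts at $s_1\sim\mathbb T_0$. At step $h\in[H]$, the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$ and plays $a_h\in\mathcal A$. The state then moves to $s_{h+1}\sim\mathbb T_h(\cdot|s_h,a_h)$. Rewards $r_h(o_h,a_h)\ge0$ are known functions whose sum is at most one on every trajectory. A policy may depend on $o_h$ and the history $\tau_{h-1}=(o_{1:h-1},a_{1:h-1})$. We write $V_M(\pi)$ for its value in model $M$, and $V_M^\star$ for the optimal value.

**Learning goals.** A PAC learner must output $\hat\pi$ with $V_M^\star-V_M(\hat\pi)<\varepsilon$ with probability at least $3/4$. The regret of policies $\pi^{(1)},\dots,\pi^{(T)}$ is $\sum_t(V_M^\star-V_M(\pi^{(t)}))$.

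**Notation.** The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such constants. Tildes hide polylogarithms of $S,O,H,A^m,1/\alpha,1/\varepsilon$ and $T$. We put
$$W=A^{m-1},\qquad N=\lfloor O/18\rfloor,\qquad \ell=\lceil\log_NS\rceil,\qquad \iota=\log(SOHA^m/\alpha).$$
For $O\ge36$ we have $\ell\asymp\lceil\log_OS\rceil$.

### 2.1 Revealing POMDPs

For $\mathbf a\in\mathcal A^{m-1}$, let $\mathbb M_{h,\mathbf a}$ be the matrix whose column $s$ is the law of $o_{h:h+m-1}$ when $s_h=s$ and the actions $\mathbf a$ are played. Stack these matrices into $\mathbb M_h$. For a correspondingly stacked vector, let $\|x\|_*=(\sum_{\mathbf a}\|x_{\mathbf a}\|_1^2)^{1/2}$.

**Definition 1** (Chen et al., 2023b). A POMDP is *$m$-step $\alpha$-revealing* if for each $h\le H-m+1$ there is a matrix $\mathbb M_h^+$ with
$$\mathbb M_h^+\mathbb M_h\mathbb T_{h-1}=\mathbb T_{h-1},\qquad\|\mathbb M_h^+\|_{*\to1}\le1/\alpha.$$

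Let $\mathcal T^\star$ be the minimax number of episodes for PAC learning such POMDPs with at most $S$ states, at most $O$ observations, $A$ actions and horizon $H\ge m$.

### 2.2 Known upper and lower bounds

The algorithms of Chen et al. (2023a), as adapted to Definition 1 by Chen et al. (2023b, Section 2.2), give
$$\mathcal T^\star\le\widetilde{\mathcal O}\left(\frac{S^2(O+SA)A^mH^3}{\alpha^2\varepsilon^2}\right).\tag{1}$$
For $m\ge2$, $O\ge S\ge10$, $A\ge3$, $H\ge8\log_2S+2m$, $\alpha\le0.1$ and $\varepsilon\le0.01$, Chen et al. (2023b, Section 3.2) prove
$$\mathcal T^\star\gtrsim\frac1m\min\left\{\frac{(S^{3/2}+SA)\sqrt OA^{m-1}H}{\alpha^2\varepsilon^2},\ \frac{SA^{H/2}H}{\varepsilon^2}\right\}.\tag{2}$$
They remark that $O\ge S$ can be weakened to $O^m\ge S$. We use (1) and (2) only for comparison.

## 3 PAC lower bounds

Throughout Sections 3 and 4 we assume $S\ge32$, $O\ge36$, $A\ge3$, $\alpha\le0.1$ and $\varepsilon\le0.01$.

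### 3.1 Any number of observations

**Theorem 2.** If $m\ge5\ell+1$ and $H\ge C\ell\iota$, then
$$\mathcal T^\star\ge c\,\frac{S^2(S+O)A^m}{\alpha^2\varepsilon^2}\left(\frac H{\ell\iota}\right)^3.$$

The proof is in Appendices B and C.

**Implications.** Up to logarithms, the ratio of (1) to this bound is $(O+SA)/(O+S)\le A$. So for bounded $A$, and also for $O\ge SA$,
$$\mathcal T^\star=\widetilde\Theta\big(S^2(S+O)A^mH^3/(\alpha^2\varepsilon^2)\big)$$
throughout the range of the theorem. For bounded $O$ and $A$, the improvement over the expression in (2) is a factor $S^{3/2}H^2$.

The window length is close to the shortest possible. Since $\mathbb M_h$ has $O^mA^{m-1}$ rows, it can have rank $S$ only if $m\ge\log S/\log(OA)$.

### 3.2 Short windows

**Theorem 3.** If $m\ge2$, $H\ge C\iota$ and $O\ge CS^2AH\iota$, then
$$\mathcal T^\star\ge c\,\min\left\{S,\frac{A^{(m-1)/2}}\alpha\right\}\cdot\frac{SOA^m}{\alpha^2\varepsilon^2}\left(\frac H\iota\right)^{\min\{m,3\}}.$$

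When $\alpha\le A^{(m-1)/2}/S$, this matches (1) up to logarithms for every $m\ge3$, and up to one further factor $H$ for $m=2$. For all $\alpha\le0.1$, it raises the dependence on $O$ in (2) from $\sqrt O$ to $O$.

## 4 Regret lower bound

**Theorem 4.** Let $\iota_T=\iota+\log T$. If $m\ge5\ell+1$ and $H\ge C\ell\iota_T$, then every algorithm has expected regret at least
$$c\min\left\{T,\ \left(\frac{S^2(S+O)A^m}{\alpha^2}\right)^{1/3}\frac H{\ell\iota_T}\,T^{2/3}\right\}$$
on some $m$-step $\alpha$-revealing POMDP of the given size.

Running the learner behind (1) and then committing to its output matches this bound up to logarithms and a factor of at most $A^{1/3}$.

## 5 Proof overview

### 5.1 Construction of the hard instance

An episode passes through $B\approx H/(\ell\iota)$ independent blocks. Each has about $SA$ entrances to a lock that holds a hidden bit. One entrance biases the bit by $\delta\approx\varepsilon/B$, and a long password converts that bias into reward. The agent may instead abandon the episode and launch a *probe*, which receives a sign with bias $\lambda=\sigma\delta$. For Theorem 2, $\sigma\approx\alpha/\sqrt W$.

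When observations are few, the probe moves through four random registers $z_1,\dots,z_4$. Each takes about $S$ values and is shown digit by digit. The probe finally shows its sign multiplied by $v(z_1,z_2)w(z_3,z_4)$. The secret sign tables $v,w$ are stored in the transition kernel, so each has $D\approx S^2$ entries however small $O$ is.

The probe's own states must also be revealing. This would fail halfway through the display of a register, since the digits already shown are lost. We therefore let each display repeat with probability $1/2$. Every probe state can then be decoded from its future, while the sign is still shown only after multiplication by both tables.

### 5.2 Calculation of the lower bound

A single secret table gives a uniformity test, which costs $\sqrt D/\lambda^2$ samples (Paninski, 2008). For a product of two tables, the overlap in the second-moment method is a product of two small overlaps, and the cost rises to $D/\lambda^2$. Each episode allows only one probe, so the total cost is about $B\cdot SA\cdot D/\lambda^2$.

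### 5.3 Changes for short windows

With $m\le3$ there is no room to show all the indices. We use a rank-$R$ table $\frac1R\sum_kv(k,x_1)w(k,x_2)$ with $k$ hidden, and attach a third secret table to the observation at the entrance. The agent sees that observation before acting, so it could concentrate its samples on a few table entries. A secret hash of the observation prevents this.

## 6 Discussions

### 6.1 The exponent of $A$

One might expect the factor $A$ between Theorem 2 and (1) to be missing from the lower bound. The next result, proved in Appendix D, rules this out as a uniform statement.

**Theorem 5.** For all $m\ge2$ and $\alpha,\varepsilon\in(0,1]$,
$$\mathcal T^\star\le\Big(SOH\log\frac{2A}{\alpha\varepsilon}\Big)^C\cdot\frac{A^m}{\alpha^2\varepsilon^2}.$$

Fix $S,O,m,\alpha,\varepsilon$ and let $A\to\infty$ with $H\asymp\log A$. Theorem 5 then shows that $A^m$ in Theorem 2 cannot be replaced by a higher power.

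### 6.2 Remaining gaps and scope

Theorem 5 is not sharp in $S,O,H$, and its algorithm is not computationally efficient. The joint rate therefore remains open when $A$ grows and $O\ll SA$. Also open are the last factor $H$ at $m=2$, and short windows outside the regime (†). We do not treat $m=1$.

Our rates refer to the norm in Definition 1, which is also the norm in (1) and (2). In our instances many action sequences are each weakly informative, so another normalization would change the power of $A$.

## 7 Conclusion

Unknown transitions force a cubic dependence on the number of states in multi-step revealing POMDPs. For bounded action sets and $m\gtrsim\lceil\log_OS\rceil$, our bounds settle the minimax PAC and regret rates up to logarithms, from constant-size alphabets to rich observations. A natural next step is a single algorithm that attains the rate of Theorem 2 for all $A$.

## Appendix A. Technical tools

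**Lemma A.1.** Let $\zeta$ be a uniform sign vector, and let $Q\succeq0$ have $\|Q\|\le1/4$. Then $\mathbb Ee^{\zeta^\top Q\zeta}\le e^{2\operatorname{tr}Q}$. In particular, a sum $U$ of $d$ independent uniform signs satisfies $\mathbb Ee^{aU^2/d}\le e^{2a}$ for $0\le a\le1/4$.

*Proof.* For a standard Gaussian $g$, we have $e^{\zeta^\top Q\zeta}=\mathbb E_ge^{\langle\sqrt{2Q}g,\zeta\rangle}$. Hoeffding's lemma bounds the expectation by $\mathbb E_ge^{g^\top Qg}=\det(I-2Q)^{-1/2}\le e^{2\operatorname{tr}Q}$. ∎

**Lemma A.2.** If $X$ is a sum of independent $[0,b]$-valued variables and $\mathbb EX\le t/4$, then $\Pr(X\ge t)\le e^{-t/(2b)}$.

*Proof.* Apply Markov's inequality with $\mathbb Ee^{X/b}\le e^{(e-1)\mathbb EX/b}$. ∎

**Lemma A.3 (Decoders).** Let $\mathcal W\subseteq\mathcal A^{m-1}$. Suppose that for each $h\le H-m+1$ there is a map $f$ from $m$ observations to $\mathbb R^S$ with $\|f\|_1\le\Gamma$ and the following property. Whenever $s_h\sim\mu$ for a column $\mu$ of $\mathbb T_{h-1}$ and a sequence in $\mathcal W$ is played, $\mathbb Ef(o_{h:h+m-1})=\mu$. Then the POMDP is $m$-step $(\sqrt{|\mathcal W|}/\Gamma)$-revealing.

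*Proof.* Take $\mathbb M_h^+x=|\mathcal W|^{-1}\sum_{\mathbf a\in\mathcal W}\sum_{\mathbf o}f(\mathbf o)x_{\mathbf a}(\mathbf o)$ and use Cauchy–Schwarz. ∎

**Lemma A.4 (Minimum distance).** Consider a norm that is a maximum of linear functionals, and a set $\mathcal P$ with a $\rho$-net of size $e^d$, where $\rho\le1$. Suppose one sample gives an unbiased estimate of each functional at an unknown $P\in\mathcal P$, with absolute value and second moment at most $\nu\ge1$. Then $C\nu(d+\log(2/\xi))/\rho^2$ samples give a net point within $5\rho$ of $P$ with probability at least $1-\xi$.

*Proof.* For each ordered pair of net points, fix a functional attaining their distance. By Bernstein's inequality, all these functionals are estimated within $\rho$. Return the net point whose largest discrepancy from the estimates is smallest. Both it and the net point nearest to $P$ have discrepancy at most $2\rho$, so they are within $4\rho$ of each other. ∎

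## Appendix B. The hard instances

In Appendices B and C, the letters $c,c_0,c_1,c_2$ denote signs.

### B.1 Construction

Let $Y$ be the largest power of two not exceeding $S/16$, and identify $[Y]$ with bit strings of length $\log_2Y$. Given an integer $J\ge\log_2Y$, set
$$B=\lfloor(H-1)/(8\ell J)\rfloor,\qquad p=1/(4B).$$
We assume $B\ge1$. Fix $\delta\in(0,p]$ and $\sigma\in(0,1]$, and put $\lambda=\sigma\delta$.

**Actions.** Actions $0,\dots,\lceil A/2\rceil-1$ are *go* actions, and the rest are *quit* actions. There are at least two go actions and at least $A/3$ quit actions.

**Observations.** An observation consists of one of nine tags, a letter in $[N]$, and a sign. This uses $18N\le O$ symbols. The tag gives the type of the state: sel, gate, lock, idle, win, out, $\mathsf P_1$, $\mathsf P_2$ or $\mathsf P_3$. Components that we do not specify are constant.

Time is divided into *frames* of $\ell$ steps. A state *spells* $z\in[Y]$ if, at the $i$-th step of any frame, its letter is the $i$-th base-$N$ digit of $z$.

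**Secrets.** The first $8\ell JB$ steps form $B$ *blocks* of $8J$ frames each. Each block has its own secrets:

- an entrance $y^\star\in[Y]$ and a password $\omega_0,\dots,\omega_J$ of go actions;
- a hash $\kappa:[N]\to[K]$;
- *keys*, consisting of $u\in\{\pm1\}^K$ and two sign tables $v,w$.

The value of $K$ and the table sizes depend on the probe. Under the prior, all secrets are independent and uniform, except for one conditioning in probe III.

**Dynamics of a block.**

1. The block starts at $\mathsf{sel}(0\cdots0)$. For $\log_2Y$ steps, a go action writes its parity into the next bit of $y$ in the state $\mathsf{sel}(y)$.
2. The next state is $\mathsf{gate}(y,c_0)$, with $c_0$ a uniform sign. It emits a uniform letter $x_0$ and the sign $c_0u(\kappa(x_0))$. A go action $a$ leads to $\mathsf{lock}(b)$, where
$$b\sim\mathrm{Bernoulli}\big(p+\delta c_0\mathbf 1\{y=y^\star,a=\omega_0\}\big).$$
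3. There are $J$ lock steps. At the $t$-th, action $\omega_t$ preserves $b$, and any other go action redraws $b$ from $\mathrm{Bernoulli}(p)$. After the last one, the state becomes win if $b=1$ and idle otherwise.
4. The idle state waits and then starts the next block. After block $B$, it moves to win or to a fixed out state with equal probability.

The states win and $\mathsf{out}(z,c)$ are absorbing. The latter spells $z$ and emits the sign $c$. The only reward is $1$, for observing win at step $H$.

Quitting at $\mathsf{sel}(y)$ or $\mathsf{gate}(y,c_0)$ leads to $\mathsf{out}(y,+)$. Quitting at $\mathsf{lock}(b)$ draws a sign $c$ with
$$\mathbb E[c\mid b]=\sigma(b-p)$$
and passes it to the probe, which ignores all later actions. A state that cannot occur at a given step is sent to a fixed out state.

Each family of instances uses one of the following probes.

**Probe I (keys in the transitions).** Here $K=1$, $v,w\in\{\pm1\}^{Y\times Y}$ and $D=Y^2$. The probe starts at $\mathsf P_1(z,c)$ with $z$ uniform. The state $\mathsf P_r(z,c)$ spells $z$ and hides $c$. At the end of each frame, a fair coin decides whether it stays or advances. To advance, draw a uniform $z'$ and apply
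$$\mathsf P_1(z,c)\to\mathsf P_2(z',c\,v(z,z')),\qquad\mathsf P_2(z,c)\to\mathsf P_3(z',c),\qquad\mathsf P_3(z,c)\to\mathsf{out}(z',c\,w(z,z')).$$
At the last step of the block no coin is tossed, and $\mathsf P_r(z,c)$ moves to $\mathsf{out}(z,c)$. We call this a *timeout*. Every probe has time for at least $3J$ coins, so a timeout has probability at most $3\cdot2^{-J}$.

**Probe II (keys in the emissions, for $N\ge S$).** Here $K=1$, $v,w\in\{\pm1\}^{Y\times N}$ and $D=YN$. Draw a uniform sign $c_1$ and put $c_2=cc_1$. The probe visits
$$\mathsf P_1(k_1,c_1,c_2)\to\mathsf P_2(k_1,c_2)\to\mathsf P_3(k_2,c_2)\to\mathsf{out}(k_2,+),$$
where $k_1,k_2\in[Y]$ are drawn uniformly when first needed. These states emit, in order,
$$(x_1,c_1v(k_1,x_1)),\qquad k_1,\qquad(x_2,c_2w(k_2,x_2)),\qquad k_2,$$
with uniform letters $x_1,x_2$.

**Probe III (hidden index, for Theorem 3).** Let
$$R=\min\{Y,\lfloor\sqrt W/(16\alpha)\rfloor\}\ge1,\qquad K=R^2,\qquad D=R^2N,\qquad v,w\in\{\pm1\}^{R\times N}.$$
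Draw uniform $k\in[R]$ and $c_1$. The state $\mathsf P_1(k,c_1,c)$ emits $(x_1,c_1v(k,x_1))$ with $x_1$ uniform, and moves to $\mathsf P_2(k,c_2)$ with $c_2=cc_1$. With probability $1/2$, that state emits $(x_2,c_2w(k,x_2))$ with $x_2$ uniform. Otherwise it emits $k$, using the spare tag $\mathsf P_3$. It then moves to a fixed out state.

For $m=2$ we merge $\mathsf P_1$ into the lock. Each lock state carries a fresh uniform pair $(k,c_1)$ and emits $(x_1,c_1v(k,x_1))$. Quitting leads directly to $\mathsf P_2(k,cc_1)$.

Put $G(x_1,x_2)=\frac1R\sum_kv(k,x_1)w(k,x_2)$, and let $\bar G$ be the average of $|G|$ over $[N]^2$. We condition the prior on
$$\|ww^\top/N-I\|\le1/2,\qquad\bar G\ge1/(2\sqrt R).\tag{3}$$
Before conditioning, $\mathbb E\|ww^\top/N-I\|_F^2\le R^2/N$. Hölder's inequality with the second and fourth moments gives $\mathbb E\bar G\ge1/\sqrt{3R}$. Entries of $G$ that share neither a row nor a column are independent, so $\operatorname{Var}\bar G\le2/(NR)$. Hence (3) fails with probability $\lesssim R^2/N$.

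Each construction has at most $13Y+4\le S$ states.

**Readings.** Apart from timeouts, a probe's output can be generated without the keys from a *reading* $(\xi,t)$, where $\xi$ is uniform, $t$ is a sign, and
$$\mathbb E[t\mid\xi,c]=c\,G(\xi).\tag{4}$$
For probe I, $\xi=(z_1,\dots,z_4)$ lists the registers, $t$ is the final sign, and $G=v(z_1,z_2)w(z_3,z_4)$. For probe II, $\xi=(k_1,x_1,k_2,x_2)$ and $G=v(k_1,x_1)w(k_2,x_2)$. For probe III, $\xi=(x_1,x_2)$ and $G$ is as above.

In probes II and III, $t$ is the product of the two keyed signs. The first of these signs is uniform and independent of $(\xi,t)$, because flipping $c_1$ flips both. When probe III shows $k$, the first letter, the first sign and $k$ are independent and uniform.

### B.2 The revealing condition

**Lemma B.1.** The instances are $m$-step $\alpha$-revealing in each of these cases:

- probe I or II, with $m\ge5\ell+1$ and $\sigma=60\alpha/\sqrt W$;
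- probe III, with $m\ge2$ and $\sigma=16\alpha\sqrt{R/W}$.

*Proof.* In both cases $\sigma\le1$. We apply Lemma A.3 to the sequences that begin with a quit action, of which there are at least $W/3$. The first tag identifies the type of the state, so we may build a decoder for each type separately.

The states idle, win, out, sel and gate are determined by the next $\ell+1$ observations. Their decoders have norm one.

*Probe I.* Start from $\mathsf P_r(z,c)$ at step $h$. Let $E$ be the event that the first remaining coin, if any, says stay and all later coins say advance. Its probability is at least $1/16$ and depends only on $r$ and $h$. The next $5\ell$ tags determine whether $E$ occurs.

On $E$, those $5\ell$ observations spell $z$ and every later register in full, and show the final sign. This also holds if there is a timeout. Given the keys, they therefore determine $(z,c)$. Output the corresponding unit vector times $\mathbf 1_E/\Pr(E)$. This decoder has norm at most $16$, and it yields an unbiased estimate $\hat c$ of $c$ with $|\hat c|\le16$.

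*Probe II.* Four observations determine any probe state, and from $\mathsf P_1$ they determine $c=c_1c_2$.

*Probe III.* Write $e_{k,\pm}$ for the unit vectors of $\mathsf P_2(k,\pm)$. On seeing $k$, output $e_{k,+}+e_{k,-}$. On seeing a letter $x$ with sign $s$, output
$$\sum_lz_l(e_{l,+}-e_{l,-}),\qquad z=s\,(ww^\top/N)^{-1}w(\cdot,x).$$
From $\mathsf P_2(k,c_2)$, the mean of $z$ is $c_2$ times the $k$-th unit vector. So this decoder is unbiased, and by (3) its norm is at most $4R$.

Let $\hat c=2t\operatorname{sgn}(G(\xi))/\bar G$ when both keyed signs are shown, and $\hat c=0$ otherwise. By (3) and (4), $\hat c$ is unbiased for $c$ and $|\hat c|\le4\sqrt R$. The $\mathsf P_1$ part of any transition column is a combination of the two laws $\mu_\pm$ that have $c=\pm1$ and uniform $(k,c_1)$. For these use $\frac{1+\hat c}2\mu_++\frac{1-\hat c}2\mu_-$, whose norm is at most $4\sqrt R$.

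*Lock.* Let $\mu_b$ be the point mass at $\mathsf{lock}(b)$, or its uniform extension over $(k,c_1)$ when $m=2$. The lock part of any column is a combination of $\mu_0$ and $\mu_1$. After quitting, $\hat c$ is available within the window, and $\hat b=p+\hat c/\sigma$ is unbiased for $b$. Use $\hat b\mu_1+(1-\hat b)\mu_0$, whose norm is at most $1+2|\hat c|/\sigma$.

Thus $\Gamma=33/\sigma$ works for probes I and II, and $\Gamma=\max\{4R,9\sqrt R/\sigma\}$ works for probe III. In each case $\sqrt{W/3}/\Gamma\ge\alpha$. ∎

### B.3 Values

Let $q_j(\pi)$ be the probability that $\pi$ selects $y^\star$ and plays the entire password in block $j$. Put $\bar q=\frac1B\sum_jq_j$.

**Lemma B.2.** Every instance $M$ and policy $\pi$ satisfy
$$V_M^\star-V_M(\pi)\ge\frac{B\delta}8\big(1-4\bar q(\pi)\big)+\frac12\Pr(\pi\text{ quits}).$$

*Proof.* Let $U_j=1-\frac12(1-p)^{B-j+1}$, so that $U_j=p+(1-p)U_{j+1}$ and $U_{B+1}=1/2$. After $j-1$ blocks, let $\Phi_j$ be $1$ if the agent has won, $0$ if it has quit, and $U_j$ otherwise. Then $\Phi_1=U_1$ and $\mathbb E\Phi_{B+1}=V_M(\pi)$.

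Given the observed history, a completed lock wins with probability $p+\delta c_0$ if the entrance and password were correct, and with probability $p$ otherwise. Hence
$$\mathbb E[\Phi_{j+1}-\Phi_j]\le\tfrac\delta2q_j(\pi)-\tfrac12\Pr(\pi\text{ quits in block }j).$$

Now consider the policy that never quits, selects $y^\star$, and plays the correct password exactly when $c_0=+1$. Since $p+\delta/2\le1/(2B)$, its value is
$$1-\tfrac12(1-p-\delta/2)^B\ge U_1+B\delta/8.$$
Sum the first display over $j$ and subtract. ∎

## Appendix C. Proofs of Theorems 2–4

### C.1 The main estimate

Let $\gamma>0$ be a small absolute constant, and put $n=\gamma D/\lambda^2$. The constants in the theorems are chosen after $\gamma$. Let $B'=1$ if $m=2$ and $B'=B$ otherwise, and set
$$Q=\gamma^2nB'YA/16.$$

**Proposition C.1.** Suppose an algorithm plays $T$ episodes and outputs a policy $\hat\pi$, and that
$$2^J\ge\gamma^{-2}\max\{1,KBT\delta^2\}.\tag{5}$$
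For probes I and II, assume that the expected number of episodes in which it quits is at most $Q$. For probe III, assume $T\le Q$ and the hypotheses of Theorem 3. Then $\mathbb E\bar q(\hat\pi)\le1/16$. All expectations include the prior.

*Proof.* Fix a block $j$ and condition on the secrets of the other blocks. Let $M_0$ be the model obtained by setting $\delta=0$ in block $j$.

Abort the algorithm just before its number of quits in block $j$ would exceed $\gamma nYA/16$. By Markov's inequality, the probability of aborting is at most $\gamma$ on average over $j$ and the prior. It therefore suffices to show, for the aborted algorithm, that
$$\mathbb E\big[q_j(\hat\pi)\mathbf 1\{\text{no abort}\}\big]\lesssim\sqrt\gamma.\tag{6}$$

**Step 1: simulation from tapes.** Call a lock step of block $j$ *live* if $y^\star$ was selected and all actions from the gate through the preceding step agree with the password. Let $i=\kappa(x_0)$, and let $s_0$ be the sign shown at the gate, so that $c_0=s_0u(i)$. Given the observed history, $\mathbb E[b-p]$ equals $\delta s_0u(i)$ at a live step and $0$ at any other lock step.

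Given the keys, prepare the following independent sequences of i.i.d. entries, which we call *tapes*.

- There are $K$ *main* tapes. Tape $i$ holds pairs $(\xi,t)$ with $\xi$ uniform and $\mathbb E[t|\xi]=\lambda u(i)G(\xi)$.
- There are $2K$ *payoff* tapes. Tape $(i,s_0)$ holds $\mathrm{Bernoulli}(p+\delta s_0u(i))$ bits.
- For probe I there are three *timeout* tapes. An entry of tape $r$ holds $r$ uniform registers and a sign. The sign has conditional mean $\lambda u(1)$ times the product of the table entries used in reaching $\mathsf P_r$.

The *null* tapes are the same with $\delta=\lambda=0$.

A simulator that knows $(y^\star,\omega,\kappa)$ but not the keys can run block $j$ exactly. It draws the gate observation uniformly. At a live quit, it takes the next entry $(\xi,t)$ of main tape $i$ and uses the reading $(\xi,s_0t)$, as justified by (4). If the probe's coins dictate a timeout, it uses the corresponding timeout tape in the same way. At a fully correct password, it reads a payoff tape. All other readings are uniform, and all other payoffs are $\mathrm{Bernoulli}(p)$.

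For $m=2$, the simulator reads a main entry at every live step and shows its letter $x_1$ with a uniform sign. It discards the rest of the entry if the agent does not quit. This is exact because the lock's emissions are uniform whatever the value of $b$.

With null tapes, the simulator produces $M_0$. In particular, the transcript under $M_0$ is independent of all secrets of block $j$.

**Step 2: few entries are read under $M_0$.** A given quit is live with probability at most $2/(YA)$ over $(y^\star,\omega)$. For $m\ge3$, the expected number of main entries read is thus at most $\gamma n/8$. For $m=2$, the $t$-th lock step is live with probability at most $2^{2-t}/(YA)$, so this expectation is at most $4T/(YA)\le\gamma n/4$. In both cases, at most $n/4$ main entries are read with probability at least $1-\gamma$.

We claim that no main tape is read more than $n/K$ times, except with probability $4\gamma$. For probes I and II this has just been shown. For probe III, let $n_x$ count the main entries read in episodes with gate letter $x$.

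The expected number of visits to gate $y^\star$ is at most $T/Y$, so with probability at least $1-\gamma$ there are at most $nB'A$ visits. The letters at successive visits are i.i.d. uniform. By Lemma A.2, except with a further probability $\gamma$, each letter occurs at most $4nB'A/N+2\log(N/\gamma)$ times.

A visit causes at most one read if $m\ge3$, and at most $J$ reads if $m=2$. Since $B,J\le H$, on these events
$$\sum_xn_x\le n/4,\qquad\max_xn_x\le b_0:=4nHA/N+2H\log(N/\gamma).$$
We have $K\le S^2$, $n/K\ge\gamma N$ and $O\ge CS^2AH\iota$. For large $C$, these give $n/K\ge2b_0\log(K/\gamma)$.

The counts $n_x$ are functions of the transcript and $(y^\star,\omega)$, so they are independent of $\kappa$. Lemma A.2, applied over the randomness of $\kappa$, gives
$$\Pr\Big(\sum_{x:\kappa(x)=i}n_x>n/K\Big)\le\gamma/K.$$
A union bound over $i$ proves the claim.

The payoff and timeout tapes are read at most $4T2^{-J}$ times in expectation. So they are read at most $n'=4T2^{-J}/\gamma$ times, except with probability $\gamma$.

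**Step 3: the truncated tapes are close to null.** Keep $\lfloor n/K\rfloor$ entries of each main tape and $\lfloor n'\rfloor$ entries of each other tape. For fixed keys, a payoff or timeout entry has $\chi^2$-divergence at most $6B\delta^2$ from its null law. By (5), these tapes have total KL divergence at most
$$(2K+3)\,n'\cdot6B\delta^2\le120\gamma.$$
Replacing them by null tapes therefore costs $\lesssim\sqrt\gamma$ in total variation. Lemma C.2 below gives the same bound for the main tapes, averaged over the keys.

**Step 4: conclusion.** The event defining $q_j$ is decided before any payoff or probe output that depends on $b$ in block $j$. Thus $q_j(\pi)$ is the same under the instance and under $M_0$, and it does not depend on this block's keys. Under $M_0$, the policy $\hat\pi$ is independent of $\omega$, so the left side of (6) is at most $2^{-J}$ there.

Consider the statistic that equals $1$ if a truncated tape runs out, and $q_j(\hat\pi)\mathbf 1\{\text{no abort}\}$ otherwise. It is a function of the truncated tapes and of randomness independent of the keys. By Step 2, its null expectation is at most $2^{-J}+5\gamma$. Step 3 now yields (6). ∎

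**Lemma C.2.** Averaged over the keys, the truncated main tapes are within total variation distance $C\sqrt\gamma$ of their null law.

*Proof.* Use primes for an independent copy of the keys. Put $U=\langle u,u'\rangle$ and $\rho=\mathbb E_\xi G(\xi)G'(\xi)$. Write $\lfloor n/K\rfloor\lambda^2=\gamma_1D/K$, so that $\gamma_1\le\gamma$. An entry of tape $i$ has likelihood ratio $1+\lambda t\,u(i)G(\xi)$. Therefore
$$1+\chi^2=\mathbb E\prod_{i=1}^K\big(1+\lambda^2u(i)u'(i)\rho\big)^{\lfloor n/K\rfloor}\le\mathbb E\exp(\gamma_1DU\rho/K).\tag{7}$$

*Probes I and II.* Here $U\rho$ has the law of $U_1U_2/D^2$, where $U_1,U_2$ are independent sums of $D$ uniform signs. Hoeffding's lemma and Lemma A.1 bound (7) by $\mathbb E\exp(\gamma^2U_1^2/(2D))\le e^{\gamma^2}$.

*Probe III.* The event (3) has probability at least $1-\gamma$. At the cost of a factor $(1-\gamma)^{-2}$, we may take the keys to be uniform and insert the indicator that $\|w\|^2,\|w'\|^2\le2N$.

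Let $Z=ww'^\top$ and $\theta=\gamma_1U/(KN)$, so that $\|Z\|\le2N$ and $|\theta|\le\gamma/N$. The exponent in (7) equals $\theta\sum_xv_x^\top Zv'_x$, where $v_x$ is column $x$ of $v$. Integrate over $v$ by Hoeffding's lemma, and then over $v'$ by Lemma A.1. The result is at most $\exp(N\theta^2\|Z\|_F^2)$.

Now drop the restriction on $w'$. The last exponent is a sum, over the $R$ rows of $w'$, of the quadratic form with matrix $N\theta^2w^\top w$. This matrix has norm at most $2\gamma^2$ and trace $\theta^2RN^2$. By Lemma A.1, integrating over $w'$ gives at most
$$\exp(2\theta^2R^2N^2)\le\exp(2\gamma^2U^2/K).$$
By Lemma A.1 again, the expectation of this over $U$ is at most $e^{4\gamma^2}$.

In every case $\chi^2\lesssim\gamma$, which proves the lemma. ∎

### C.2 Proofs of Theorems 2 and 3

Take $J=\lceil C_0\iota\rceil$ for a large constant $C_0$. Take $\sigma$ from Lemma B.1, and let $\delta=16\varepsilon/B\le p$. The assumption on $H$ gives $B\asymp H/(\ell\iota)$.

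Suppose a PAC learner uses $T\le Q$ episodes. Then $KBT\delta^2\le KB^2DYA/\sigma^2\le e^{5\iota}$, so (5) holds. Proposition C.1 gives $\mathbb E\bar q(\hat\pi)\le1/16$.

By Lemma B.2, suboptimality below $\varepsilon=B\delta/16$ forces $\bar q(\hat\pi)>1/8$. The PAC guarantee therefore gives $\mathbb E\bar q(\hat\pi)\ge3/32$, a contradiction. Hence
$$\mathcal T^\star>Q\gtrsim\frac{DYA\,B'B^2}{\sigma^2\varepsilon^2}.$$

For Theorem 2, use probe I if $N<S$ and probe II otherwise. In both cases $D\gtrsim S(S+O)$, $\sigma^2\asymp\alpha^2/A^{m-1}$ and $B'=B$.

For Theorem 3, use probe III. Then $\ell=1$, $D/\sigma^2\asymp ROA^{m-1}/\alpha^2$ and $R\asymp\min\{S,\sqrt W/\alpha\}$.

Since $Y\asymp S$, both theorems follow. ∎

### C.3 Proof of Theorem 4

Use the probes and the value of $\sigma$ from Theorem 2, with $J=\lceil C_0\iota_T\rceil$, so that (5) holds. Write $\Delta=B\delta$. Then $Q=\mathcal C/\Delta^2$, where $\mathcal C=\gamma^3DYAB^3/(16\sigma^2)$. Choose $\Delta=\min\{1/4,(\mathcal C/T)^{1/3}\}$, so that $\delta\le p$ and $T\Delta\le Q$.

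Suppose the expected regret under the prior is at most $T\Delta/16$. Let $\hat\pi=\pi^{(t)}$ for a uniform $t\in[T]$. Lemma B.2 gives
$$\frac{T\Delta}{16}\ge\frac{T\Delta}8\big(1-4\mathbb E\bar q(\hat\pi)\big)+\frac12\mathbb E[\text{number of quits}].$$
It follows that $\mathbb E\bar q(\hat\pi)\ge1/8$. Since $\bar q\le1$, it also follows that the expected number of quits is at most $T\Delta\le Q$. This contradicts Proposition C.1. So some instance has expected regret above $T\Delta/16$, which is the claimed bound. ∎

## Appendix D. Proof of Theorem 5

Notation in this appendix is local, apart from $W=A^{m-1}$. Let $M^*$ be the true model and $h_0=H-m+1$. Let $\mathcal V_h^M$ be the column span of $\mathbb T_{h-1}$ in model $M$. Put $L=\log(2SOHA^m/(\alpha\varepsilon))$, and write "poly" for a polynomial in $S,O,H,L$ of absolute degree.

The algorithm separates two kinds of estimation. Estimates needed for all $A^m$ action sequences involve only the parameters along one sequence, whose number does not grow with $A$. Estimates that involve all the parameters cost only $W$ per parameter, up to factors that do not involve powers of $A$.

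We use one covering fact. Changing one transition or emission matrix by $\rho$ in maximum column $\ell_1$ norm changes any trajectory law by at most $\rho$ in $\ell_1$. Hence the laws under a fixed action sequence have $\rho$-nets of log-size $\lesssim H(S^2+SO)\log(2H/\rho)$. For the laws under all policies, $S^2$ is replaced by $S^2A$. The same bounds hold when the starting distribution is replaced by an unknown signed vector of $\ell_1$ norm at most one.

### D.1 Random precisions

Let $t=CSL$. For $\mathbf a\in\mathcal A^{m-1}$, draw independent $U_{\mathbf a}\sim\mathrm{Unif}(0,1)$ and set $\beta_{\mathbf a}=\min\{2W,t/U_{\mathbf a}\}$.

**Lemma D.1.** With probability at least $0.98$, we have $\sum_{\mathbf a}\beta_{\mathbf a}\le\mathrm{poly}\cdot W$, and $M=M^*$ satisfies
$$\max_{\mathbf a}\sqrt{\beta_{\mathbf a}}\,\|\mathbb M_{h,\mathbf a}x\|_1\ge\tfrac\alpha2\|x\|_1\qquad\text{for all }h\le h_0,\ x\in\mathcal V_h^M.\tag{8}$$

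*Proof.* The first claim follows from $\mathbb E\beta_{\mathbf a}\le t(1+\log2W)$ and Markov's inequality.

Fix $x\in\mathcal V_h^M$ with $\|x\|_1=1$, and put $r_{\mathbf a}=\|\mathbb M_{h,\mathbf a}x\|_1^2/\alpha^2$. Definition 1 gives $\sum r_{\mathbf a}\ge1$, so the terms with $r_{\mathbf a}\ge1/(2W)$ sum to at least $1/2$. For each such term, $\Pr(\beta_{\mathbf a}r_{\mathbf a}<1)\le e^{-tr_{\mathbf a}}$. The left side of (8) is therefore at least $\alpha$, except with probability $e^{-t/2}$.

That side is $\sqrt{2W}$-Lipschitz in $x$. Take a union bound over $h$ and over an $\alpha/(2\sqrt{2W})$-net of the unit sphere of $\mathcal V_h^M$, which has at most $(9\sqrt W/\alpha)^S$ points. ∎

### D.2 Records

A *roll-in* is a triple $(\pi,h,z)$, where $z$ maps histories $\tau_{h-1}$ to $[-1,1]$. In model $M$ it defines the vector
$$x^M=\mathbb E_M^\pi[z(\tau_{h-1})e_{s_h}]\in\mathcal V_h^M.$$
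We write $x^*$ for $x^{M^*}$. To *record* a roll-in at accuracy $\eta$ is to estimate the following signed laws, started from $x^*$ at step $h$.

1. For every $\mathbf a$, the law of $o_{h:h+m-1}$ under $\mathbf a$, within $\eta/\sqrt{\beta_{\mathbf a}}$ in $\ell_1$.
2. If $h<h_0$: for every $(a,\mathbf a)\in\mathcal A^m$, the law of $o_{h:h+m}$ under $(a,\mathbf a)$, within $\eta/\sqrt{\beta_{\mathbf a}}$.
3. If $h=h_0$: the law of $o_{h:H}$, within $\eta$ simultaneously for all deterministic continuation policies.

For items 1 and 2, apply Lemma A.4 to each sequence with $\nu=1$ and $d\le\mathrm{poly}$. For item 3, play the $m-1$ relevant actions uniformly and use importance weights, so that $\nu=W$ and $d\le\mathrm{poly}\cdot A$. By Lemma D.1, a record costs $\mathrm{poly}\cdot A^m/\eta^2$ episodes.

A *candidate* is a POMDP with at most $S$ states that satisfies (8) and whose own signed laws agree with all records to the stated accuracies. If the estimates succeed, $M^*$ is always a candidate.

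### D.3 Residual experiments

Fix a candidate $M$ and a deterministic policy $\pi$. For a history $\tau$ of length $h-1$, where $h\le h_0$, let $V_\tau(s)\in[0,1]$ be the expected total reward in $M$ when $\pi$ continues from $\tau$ and $s_h=s$. This includes the reward already earned along $\tau$.

By (8) and the Hahn–Banach theorem, there are a distribution $\zeta$ over action sequences and functions $|f_{\mathbf a}|\le1$ such that, in $M$,
$$\langle V_\tau,x\rangle=\frac2\alpha\sum_{\mathbf a}\zeta_{\mathbf a}\sqrt{\beta_{\mathbf a}}\,\langle f_{\mathbf a},\mathbb M_{h,\mathbf a}x\rangle\qquad\text{for all }x\in\mathcal V_h^M.$$
The *link for $\tau$* is the experiment that draws $\mathbf a\sim\zeta$, plays it, and outputs $\frac2\alpha\sqrt{\beta_{\mathbf a}}f_{\mathbf a}(o_{h:h+m-1})$.

The *residual for $\tau$* starts at step $h$ and tosses a fair coin.

- On heads, it runs the link for $\tau$ and multiplies the output by $2$.
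- On tails, it sees $o_h$, plays $a_h=\pi(\tau,o_h)$, runs the link for $(\tau,o_h,a_h)$, and multiplies the output by $-2$. If $h=h_0$, it instead continues $\pi$ from $\tau$ to the end and outputs $-2$ times the total reward of $\tau$ and the continuation.

The output is bounded in absolute value by $\Gamma=6\sqrt W/\alpha$. The residual for $\tau$ can be run at step $h$ whatever the actual history is. Let $g_\tau(s)$ be its mean output in $M^*$ when $s_h=s$, and let $b(\tau)$ be the law of $s_h$ given $\tau$ in $M^*$.

**Lemma D.2.** Put $\eta'=8O\eta/\alpha$.

(a) Every recorded roll-in at step $h$ satisfies $|\langle g_\tau,x^*\rangle|\le\eta'$ for all $\tau$ of length $h-1$.

(b) Let $e_h(\tau)=\langle g_\tau,b(\tau)\rangle$. If the roll-in with $h=1$ and $z=1$ is recorded, then
$$V_M(\pi)-V_{M^*}(\pi)\le\eta'+\sum_{h\le h_0}\mathbb E_{M^*}^\pi|e_h(\tau_{h-1})|.$$

*Proof.* (a) In $M$, the residual has mean zero from every vector of $\mathcal V_h^M$, and in particular from $x^M$. This follows from the Bellman equation, because the signed state vector after any $(o_h,a_h)$ lies in $\mathcal V_{h+1}^M$.

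Both $M$ and $M^*$ agree with the record. So the contribution of heads differs between them by at most $4\eta/\alpha$. The contribution of tails differs by at most $4\eta/\alpha$ for each value of $o_h$, or by at most $2\eta$ in total if $h=h_0$.

(b) The sum $\sum_h\mathbb E_{M^*}^\pi e_h$ telescopes to the true mean of the link for the empty history, minus $V_{M^*}(\pi)$. That mean is within $4\eta/\alpha$ of $V_M(\pi)$. ∎

**Regression.** Suppose we run $\pi$ for $h-1$ steps and then run a residual chosen as a fixed function of the history $\tau$. Let $e(\tau)$ be the conditional mean output. We claim that $\mathrm{poly}\cdot A\Gamma^2/\rho^2$ episodes suffice to find $\hat e$ with $|\hat e|\le\Gamma$ and $\mathbb E|\hat e-e|\le\rho$, for the values of $\rho$ used below.

Use Lemma A.4 with $\nu=1$ and $d\le\mathrm{poly}\cdot A$ to learn the law $P$ of the whole experiment, including its coins, within $\rho/(2\Gamma)$ in $\ell_1$. Let $\hat e$ be the conditional mean under the estimate $\hat P$, set to zero where it is undefined. Then
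$$\mathbb E_P|\hat e-e|\le\sum_\tau|P(\tau)e(\tau)-\hat P(\tau)\hat e(\tau)|+\Gamma\sum_\tau|P(\tau)-\hat P(\tau)|\le2\Gamma\|P-\hat P\|_1\le\rho.$$

### D.4 The algorithm

Set $\Delta=\varepsilon/(2H)$, $Q=\lceil CHSL\rceil$ and $n=400SQ$. Choose $\eta$ so that $\eta'=\Delta/(8n\sqrt{Qn+1})$. Record the roll-in with $h=1$ and $z=1$. Then repeat the following round at most $Q$ times. Expectations are over histories generated by $\pi$ in $M^*$.

1. Choose a candidate $M$ and a deterministic $\pi$ that maximize $V_M(\pi)$ within $\varepsilon/8$.
2. For each $h\le h_0$, learn $\hat e_h$ with $\mathbb E|\hat e_h-e_h|\le\Delta/8$, and estimate $\mathbb E|\hat e_h|$ within $\Delta/8$. If all these estimates are at most $\Delta$, output $\pi$. Otherwise fix an $h$ whose estimate exceeds $\Delta$.
3. By rejection sampling, draw $\tau^1,\dots,\tau^n$ independently from $\mu(\tau)\propto\Pr_{M^*}^\pi(\tau)|\hat e_h(\tau)|$.
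4. For each $i$, learn $\phi_i(\tau)=\langle g_{\tau^i},b(\tau)\rangle$ by regression, with $\mathbb E|\hat\phi_i-\phi_i|\le\Delta/(8n)$. Record the roll-in $(\pi,h,\operatorname{sgn}\hat\phi_i)$.

Choose the confidence levels so that all estimation and sampling steps succeed with probability at least $0.99$. We work on this event and on the event of Lemma D.1.

**Correctness.** If the algorithm outputs $\pi$, then $\mathbb E|e_h|\le5\Delta/4$ for all $h$. Optimism and Lemma D.2(b) bound its suboptimality by $\varepsilon/8+\eta'+5\varepsilon/8<\varepsilon$.

**Progress.** Consider a round that does not stop, so that $\mathbb E|\hat e_h|\ge7\Delta/8$. Call $\tau$ *spanned* if $g_\tau$ is a combination of $g_{\tau^1},\dots,g_{\tau^n}$ with coefficients in $[-1,1]$.

Among any $n+1$ vectors in $\mathbb R^S$, a maximum-volume basis of their span represents all the others with coefficients in $[-1,1]$, by Cramer's rule. By exchangeability, the expected $\mu$-mass of unspanned histories is at most $S/(n+1)$. So with probability at least $1-4SQ/n=0.99$, this mass is at most $1/4$ in every round. On that event,
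$$\sum_i\mathbb E|\phi_i|\ge\mathbb E\big[|e_h|\mathbf 1\{\text{spanned}\}\big]\ge\tfrac34\cdot\tfrac78\Delta-\tfrac18\Delta\ge\tfrac12\Delta.$$
Hence for some $i$, the newly recorded vector $x^*_{\rm new}$ and $g=g_{\tau^i}$ satisfy
$$\langle g,x^*_{\rm new}\rangle=\mathbb E[\phi_i\operatorname{sgn}\hat\phi_i]\ge\frac\Delta{2n}-2\cdot\frac\Delta{8n}=\frac\Delta{4n}.$$

Let $\lambda=\Delta/(8n\Gamma\sqrt S)$. Let $\Lambda_h=\lambda^2I+\sum x^*x^{*\top}$, where the sum is over the earlier records at step $h$. By Lemma D.2(a),
$$g^\top\Lambda_hg\le\lambda^2S\Gamma^2+(Qn+1)\eta'^2\le(\Delta/4n)^2.$$
Cauchy–Schwarz gives $\|x^*_{\rm new}\|_{\Lambda_h^{-1}}\ge1$, so this round at least doubles $\det\Lambda_h$. Every recorded vector has $\|x^*\|_2\le1$. The number of rounds that do not stop is therefore at most
$$HS\log_2\big(1+(Qn+1)/\lambda^2\big),$$
which is less than $Q$ when the constant in $Q$ is large. So the algorithm stops, and its output is correct with probability at least $0.96$.

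**Cost.** There are poly many records and regressions, and each costs $\mathrm{poly}\cdot A^m/(\alpha^2\varepsilon^2)$ episodes. The mean estimates in step 2 cost $\mathrm{poly}\cdot\Gamma^2/\Delta^2$, and rejection sampling costs $\mathrm{poly}\cdot\Gamma/\Delta$. Both are within the same bound. Since $m\le H$, this proves Theorem 5. ∎
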